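\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sech}{\operatorname{sech}}
\begin{document}

\title{Asymmetric dilution can create ferromagnetic order in Ising systems on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether making some links of an Ising ferromagnet one-way can create order
which the symmetric network does not have. For parallel Glauber dynamics with unit
couplings we show that it can. We construct a tree of polynomial growth, with finite
but unbounded degrees, on which the symmetric model and all fully asymmetric models
have a unique stationary state at every positive temperature, while a partially
asymmetric model has a phase transition at an exactly computable
$\beta_*\approx1.283$. The time-factorized dynamic cavity method cannot see this
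effect: for binary couplings we prove that the standard sufficient condition for
convergence of Belief Propagation stays sufficient under any asymmetric dilution.
For every $\beta>\beta_*$ we construct networks of bounded degree and diverging
girth on which the method converges to the paramagnetic solution, while the spins
stay magnetized for a time exponential in system size.
\end{abstract}

\maketitle

\section{Introduction}

In equilibrium the Ising ferromagnet on a tree is governed by a simple balance.
Each link passes on a fraction $\tanh\beta$ of a magnetization, and order can only
be sustained if the tree branches fast enough to make up for the loss. Lyons showed
that this determines the critical temperature of every tree~\cite{Lyons}. In
particular, finite side branches are irrelevant in zero field, and a tree of
polynomial growth never orders. The same factor $\tanh\beta$ gives the standard
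condition for the convergence of Belief Propagation (BP) on a general
graph~\cite{MooijKappen}.

A simple way to leave equilibrium is \textit{asymmetric dilution}, where on some
links one of the two directions is deleted~\cite{Derrida,Hatchett}. A spin then
receives inputs which it cannot answer. Such inputs are usually thought of as added
noise. Asymmetry is known to suppress spin glass
order~\cite{HertzGrinsteinSolla,CrisantiSompolinsky}, and a directed Cayley tree
needs more branching to magnetize than an undirected one~\cite{GodrecheBray}.

Stationary states of such networks can be approximated by the \textit{projected}, or
time-factorized, dynamic cavity method, which on trees gives the exact magnetizations
in the symmetric and in the fully asymmetric limit~\cite{NeriBolle,AM2011}. Aurell
and Mahmoudi~\cite{AM2012} studied it between these limits. They found numerically
that its region of convergence grows with the asymmetry, and they proposed
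convergence as an indicator of accuracy. Taken together, the two statements suggest
that a network which is safely paramagnetic remains so when links are made one-way.
The purpose of this paper is to find out if that is true.

We will show that it is true of the approximation, for binary couplings, but false
of the spins. The reason is a small unit in which two slow spins average a one-way
input over time. If the input has magnetization $m$ and fluctuates much faster than
the slow spins, the output has magnetization
\begin{equation}
\Phi(m)=\frac{t\,m}{1-\kappa\,(1-m^2)},\qquad
t=\tanh\beta,\qquad \kappa=\frac{2t^6}{(1+t^2)(1+3t^2)} .
\label{eq:Phi}
\end{equation}
The slope $\Phi'(0)$ exceeds the equilibrium factor $t$ at every temperature, and it
exceeds one when $t+\kappa>1$. A chain of ever slower units therefore carries an
arbitrarily weak field to infinite distance. From such chains we build a tree of
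polynomial growth, with unbounded degrees, which has a phase transition. We also
build finite networks of bounded degree on which projected dynamic cavity converges
and misses an exponentially long-lived magnetization. All these networks have unit
ferromagnetic couplings and parallel updates. They are designed for the purpose, and
are not typical members of the random ensemble of~\cite{AM2012}.

Order in geometries where equilibrium forbids it has been obtained before with other
rules. In one dimension there are the automata of Tsirelson~\cite{Tsirelson}, whose
rule varies in space and time, and of G\'acs~\cite{Gacs}, whose cells have very many
states. The closest work is that of Tobias, Stahl and Khemani~\cite{Tobias}, who
consider a majority vote on a finite Cayley tree in which a spin weights its parent
more than each child. From a self-consistent theory with separated time scales, and
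from simulations, they find long-range correlations and a stretched-exponential
memory. Their model is uniform and has bounded degree, which our tree does not. On
the other hand, our results are proved, they use only the deletion of links, and they
hold on a tree where the equilibrium model has no transition for any boundary
condition. That driven systems can beat equilibrium limits by time averaging, or by a
hierarchy of time scales, is known from biochemical
sensing~\cite{GovernTenWolde,OwenHorowitz}. Restoring a signal by a majority over
many lines goes back to von Neumann~\cite{vonNeumann}. Finally, convergence of
dynamic cavity to an inaccurate fixed point was seen numerically in~\cite{AM2011},
for spin glasses with sequential updates.

Section~\ref{sec:model} defines the model and recalls its two limits.
Section~\ref{sec:cavity} treats the convergence of projected dynamic cavity, and
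Section~\ref{sec:wire} derives~(\ref{eq:Phi}). The results on the true dynamics are
collected in Section~\ref{sec:results} and discussed in
Section~\ref{sec:conclusion}. Two estimates are proved in the appendices.

\section{Parallel updates on asymmetrically diluted networks}
\label{sec:model}

A network is a finite or countable set of spins $\sigma_i=\pm1$, each with finitely
many neighbors. We write $J_{ji}$ for the coupling from $j$ to $i$, with $J_{ii}=0$,
and $\partial i=\{j:J_{ji}\neq0\}$ for the inputs of $i$. Given the history up to
time $s$, all spins are updated independently, with
\begin{equation}
P\big(\sigma_i(s+1)=+1\big)=f\Big(\theta_i+\sum_{j\in\partial i}J_{ji}\sigma_j(s)\Big),
\qquad f(h)=\frac{e^{\beta h}}{2\cosh\beta h}.
\label{eq:dynamics}
\end{equation}
Throughout, $0<\beta<\infty$, $t=\tanh\beta$, and $J_{ij}=J_{ji}$ whenever both are
non-zero. A link is thus either \textit{two-way} and symmetric, or \textit{one-way}.
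The \textit{symmetric completion} of a network is obtained by making all its links
two-way, and a network is \textit{fully asymmetric} if all its links are one-way.
Distances, girth and the word ``tree'' refer to the underlying undirected graph. The
couplings are \textit{binary} if $J_{ij}\in\{0,\pm1\}$, and by a \textit{ferromagnet}
we mean $J_{ij}\in\{0,1\}$. External fields are zero unless stated otherwise.
Constants $c,C>0$ may depend on $\beta$ and may change from line to line.

We will use the standard monotone coupling~\cite{Liggett}. Attach an independent
uniform variable to each spin and time, and set the spin to $+1$ when this variable
is below the probability in~(\ref{eq:dynamics}). In a ferromagnet this preserves the
order between configurations. The process started from all plus converges to a
largest stationary state, with magnetizations $m_i^+$. In zero field $m_i^+$ is the
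limiting probability that the copies started from all plus and all minus differ at
$i$, and the stationary state is unique if and only if all $m_i^+$ vanish. Since
$f(h+1)-f(h-1)\le t$, we then have
\begin{equation}
m_i^+\le t\sum_{j\in\partial i}m_j^+ .
\label{eq:dobrushin}
\end{equation}

Consider now a ferromagnet on a tree, and let $S_R(i)$ be the set of spins at
distance $R$ from $i$. In both the symmetric and the fully asymmetric case
\begin{equation}
m_i^+\le t^R\,|S_R(i)| .
\label{eq:two-limits}
\end{equation}
In the fully asymmetric case this follows by iterating~(\ref{eq:dobrushin}), since a
directed walk cannot turn back. In the symmetric case we freeze $S_R(i)$ at $+1$,
which can only increase the magnetization. The stationary law of two consecutive
configurations is then the Gibbs measure on the bipartite double of the
graph~\cite{Peretto}, which for a tree consists of two disjoint copies. The
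magnetization is hence the equilibrium one. It is given by the recursion
$m=\tanh\sum_j\tanh^{-1}(tm_j)\le t\sum_jm_j$ over the children $j$ of a spin, and
(\ref{eq:two-limits}) follows. In neither limit can a tree of polynomial growth
order.

\section{The projected dynamic cavity method}
\label{sec:cavity}

The method of~\cite{NeriBolle,AM2011,AM2012} assigns a bias $u_{j\to i}$ to every
directed link. For the link $j\to i$ put $I=\partial j\setminus i$ and
$h=\theta_j+\sum_{k\in I}J_{kj}\sigma_k$. Let $\E_\pm$ be the average over
independent spins $\sigma_k$, $k\in I$, with means
$\tanh\beta(u_{k\to j}\pm J_{jk})$. The approximate probabilities that $j$ flips up
or down in two time steps are
\begin{equation}
p=\E_-f(h),\qquad q=\E_+f(-h).
\end{equation}
In this notation the iteration of~\cite{AM2012} is
\begin{equation}
f\big(u_{j\to i}(s)\big)=(1-p-q)\,f\big(u_{j\to i}(s-2)\big)+(p+q)\,f(U_{j\to i}),
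\qquad U_{j\to i}=\frac1{2\beta}\log\frac pq ,
\label{eq:iteration}
\end{equation}
where $p$, $q$ and $U_{j\to i}$ are computed from the biases at step $s-1$. Its fixed
points are the solutions of $u=U(u)$. In zero field $u=0$ is one of them, and
predicts zero magnetization.

\subsection{The response of a cavity bias}

\begin{lemma}\label{lem:response}
For binary couplings, and for all fields and biases,
$|\partial U_{j\to i}/\partial u_{k\to j}|\le t$.
\end{lemma}

\begin{proof}
By changing the signs of some inputs and of their biases, we may assume $J_{lj}=1$
and $J_{jl}\in\{0,1\}$ for all $l\in I$. Write $h=\sigma_k+S+\eta$. Here $S$ is the
sum of the two-way inputs other than $k$, and $\eta$ is $\theta_j$ plus the sum of
the one-way inputs other than $k$. The law of $\eta$ is the same under $\E_+$ and
$\E_-$, while the two laws of $S$ differ by a factor $Ae^{2\beta S}$ with $A$
constant. Put $w(v)=\E_-f(S+v)$. Since $f(-h)=e^{-2\beta h}f(h)$, we have
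$\E_+f(-S-v)=Ae^{-2\beta v}w(v)$. The value of $\sigma_k$ therefore changes the
probabilities of flipping up and down by the factors
\begin{equation}
e^{2\beta\alpha}=\frac{\E\,w(\eta+1)}{\E\,w(\eta-1)},\qquad
e^{2\beta\gamma}=e^{4\beta}\,
\frac{\E\,e^{-2\beta\eta}w(\eta-1)}{\E\,e^{-2\beta\eta}w(\eta+1)} ,
\end{equation}
where $\alpha,\gamma\ge0$ because $f$ is increasing.

On any arithmetic progression of step two, $w$ is the convolution of the log-concave
sequence $f$ with the law of a sum of independent signs. It is hence
log-concave~\cite{Hoggar}. Since $\eta$ takes its values in such a progression,
$w(\eta+1)/w(\eta-1)$ is a non-increasing function of $\eta$, and so is
$e^{-2\beta\eta}$. By Chebyshev's inequality these two functions have non-negative
covariance under the law of $\eta$ weighted by $w(\eta-1)$. This says that
$\alpha+\gamma\le2$.

Let $u=u_{k\to j}$ and $J=J_{jk}$. Up to factors independent of $u$, we have
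$p=\cosh\beta(u-J+\alpha)/\cosh\beta(u-J)$ and
$q=\cosh\beta(u+J-\gamma)/\cosh\beta(u+J)$. With $\psi(v)=\tanh\beta v$ this gives
\begin{equation}
2\,\frac{\partial U_{j\to i}}{\partial u}
=\big[\psi(u-J+\alpha)-\psi(u-J)\big]+\big[\psi(u+J)-\psi(u+J-\gamma)\big].
\end{equation}
For $J=0$ this is the increase of $\psi$ over an interval of length
$\alpha+\gamma\le2$. For $J=1$ it is the increase over two non-overlapping parts of
$[u-1,u+1]$. In both cases it lies between $0$ and $2t$.
\end{proof}

\subsection{Convergence for any asymmetry}

Let $B$ be the non-backtracking matrix of the network. It is indexed by the directed
links, with $B_{j\to i,\,k\to j}=1$ for $k\in\partial j\setminus i$ and all other
entries zero. Then $W_R(e)=\sum_{e'}(B^R)_{ee'}$ counts the non-backtracking directed
walks of $R$ links which lead into the link $e$.

\begin{theorem}\label{thm:cavity}
Consider a network with binary couplings and arbitrary fields, and suppose that
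$t^RW_R(e)\to0$ as $R\to\infty$ for every link $e$. Then~(\ref{eq:iteration}) has
exactly one fixed point, and converges to it on every link from every initial
condition.
\end{theorem}

\begin{proof}
The right-hand side of~(\ref{eq:iteration}) is an average of values of $f(h)$. The
updated biases therefore satisfy $|u_{j\to i}-\theta_j|\le|I|=W_1(j\to i)$. The
update maps this compact convex product of intervals continuously into itself, so a
fixed point $u^*$ exists.

For any run of the iteration put
$\delta_e=\limsup_s|u_e(s)-u_e^*|$, so that $\delta_e\le2W_1(e)$. Since
$J_{kj}J_{jk}\ge0$ we have $\E_-f(h)\le\E_+f(h)$, that is $p+q\le1$. On each link
$p+q$ is also bounded away from zero. Hence~(\ref{eq:iteration}) is a convex
combination, and all limit points of $u_e(s)$ lie between the lower and upper limits
of $U_e(u(s))$. Lemma~\ref{lem:response} now gives $\delta\le tB\delta$. Therefore
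$\delta_e\le2t^RW_{R+1}(e)$ for all $R$, and $\delta_e=0$.
\end{proof}

For a finite network the hypothesis is $t\rho(B)<1$, with $\rho$ the spectral radius.
This is the condition of Mooij and Kappen for ordinary BP~\cite{MooijKappen}.
Asymmetric dilution replaces $B$ by a principal submatrix, so it can only enlarge the
region where convergence is guaranteed. This is a rigorous counterpart of the trend
found in~\cite{AM2012}. On a tree of polynomial growth the hypothesis holds at all
temperatures.

\section{Slow spins and amplification}
\label{sec:wire}

\subsection{A spin with many leaves: a reduced dynamics}
\label{sec:slow}

From now on all networks are ferromagnets. A \textit{slow spin} $y$ has $D\ge1$
leaves, joined to it by two-way links, and one further input $x$. The leaves at time
$s+1$ are independent with mean $t\,y(s)$, and they influence only $y(s+2)$. They can
therefore be summed out exactly. Let $S_D$ be a sum of $D$ fair signs. If $y(s)=-1$,
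the sum of the leaves has the law of $S_D$ weighted by
$e^{-\beta S_D}/\cosh^D\beta$. The probability that $y(s+2)=+1$ is then
\begin{equation}
\frac{e^{\beta x}}{2\cosh^D\beta}\;\E\sech\beta(S_D+x),\qquad x=x(s+1).
\label{eq:flip}
\end{equation}
For $x=\pm1$ this equals $r_Df(x)$, where
$r_D=(\cosh\beta)^{1-D}\,\E\sech\beta S_{D+1}$. The most likely of the $D+2$ values
of $S_{D+1}$ has modulus at most one, so
\begin{equation}
\frac{(\cosh\beta)^{-D}}{D+2}\le r_D\le(\cosh\beta)^{1-D}.
\label{eq:rate}
\end{equation}
The case $y(s)=+1$ is symmetric, and we arrive at the rule
\begin{equation}
y(s+2)=\begin{cases}
y(s)&\text{with probability }1-r_D\quad\text{(keep)},\\
x(s+1)&\text{with probability }r_D\,t\quad\text{(copy)},\\
\text{a fair sign}&\text{with probability }r_D(1-t)\quad\text{(reset)}.
\end{cases}
\label{eq:reduced}
\end{equation}
In the \textit{reduced dynamics} the leaves are dropped, slow spins
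follow~(\ref{eq:reduced}), and the other spins use their uniform variables as before.
We refer to all these independent variables as the \textit{choices}. Running two
copies with the same choices is again a monotone coupling.

\subsection{The wire and its transfer function}

A \textit{wire} is a chain of one-way links $x_0\to x_1\to x_2\to\cdots$. For each
$\ell\ge1$ the spin $x_\ell$ is joined by two-way links to two slow spins $y_\ell$
and $y'_\ell$, each of which has $\ell^3$ leaves. We call this unit \textit{stage}
$\ell$, and we call $x_0$ the \textit{source}. For the moment the source has no
inputs and feels a field $\theta\in(0,\infty]$, where $\theta=\infty$ means that it
is frozen at $+1$. The first $\ell$ stages are not affected by the later ones and
have a unique stationary state. We write $m_\ell=\langle x_\ell\rangle$ for the
stationary magnetization.

The time in which the first $\ell$ stages forget their past is at most
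\begin{equation}
\tau_\ell=2\ell^3K_\ell,\qquad
K_\ell=\big\lceil(\ell^3+2)(\cosh\beta)^{\ell^3}\big\rceil ,
\end{equation}
in the following sense. The proof is in Appendix~\ref{app:memory}.

\begin{lemma}\label{lem:memory}
For any history of the reduced dynamics up to time $s_0$, and any
$s\ge s_0+\tau_\ell$, the conditional mean of $x_\ell(s)$ differs from $m_\ell$ by at
most $Ce^{-c\ell^2}$.
\end{lemma}

The next stage is much slower than this, which lets the equations for its moments
close.

\begin{lemma}\label{lem:transfer}
With $\Phi$ as in~(\ref{eq:Phi}), $|m_{\ell+1}-\Phi(m_\ell)|\le Ce^{-c\ell^2}$.
\end{lemma}

\begin{proof}
We work in the stationary state, and write $\simeq$ for equality up to
$Ce^{-c\ell^2}$. Put $x=x_\ell$, $m=m_\ell$, $m'=m_{\ell+1}$ and $r=r_{(\ell+1)^3}$.
Let $y,y'$ be the slow spins of stage $\ell+1$, and let $Q=\langle yy'\rangle$.
Products without time arguments are taken at equal times.

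By~(\ref{eq:rate}), $r\tau_\ell\simeq0$. Since $\tau_\ell$ is even, the pair $(y,y')$
has the same value at times $s-\tau_\ell$ and $s$, except with probability at most
$r\tau_\ell$. Lemma~\ref{lem:memory} with $s_0=s-\tau_\ell$ therefore gives
\begin{equation}
\langle xy\rangle=\langle xy'\rangle\simeq m\langle y\rangle,\qquad
\langle xyy'\rangle\simeq mQ .
\label{eq:factor}
\end{equation}
Taking moments of~(\ref{eq:reduced}) we find $\langle y\rangle=tm'$ and
\begin{equation}
Q=(1-r)^2Q+2r(1-r)\,t\,\langle x_{\ell+1}(s+1)\,y(s)\rangle+r^2t^2 .
\end{equation}
After division by $r$ the last equation gives
$Q\simeq t\langle x_{\ell+1}(s+1)y(s)\rangle$. The conditional mean of
$x_{\ell+1}(s+1)$ is
\begin{equation}
\tanh\beta(x+y+y')=a(x+y+y')+b\,xyy',\qquad
a=\frac{t(1+t^2)}{1+3t^2},\quad b=\frac{-2t^3}{1+3t^2}.
\end{equation}
We average this expression, and its product with $y$, using~(\ref{eq:factor}):
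\begin{equation}
(1-2at)\,m'\simeq m\,(a+bQ),\qquad (1-at)\,Q\simeq at+(a+b)\,t^2mm' .
\label{eq:closed}
\end{equation}
Elimination of $Q$ leaves
\begin{equation}
\big[(1-2at)(1-at)-b(a+b)t^2m^2\big]\,m'\simeq a(1-at+bt)\,m .
\end{equation}
With $z=t^2$ and $d=1+3z$ we have $1-2at=(1-z)(1+2z)/d$, $1-at=(1+2z-z^2)/d$,
$a+b=t(1-z)/d$ and $1-at+bt=1-z$. Multiplication by $d^2/(1-z)$ thus gives
\begin{equation}
\big[(1+z)(1+3z)-2z^3(1-m^2)\big]\,m'\simeq t\,(1+z)(1+3z)\,m .
\end{equation}
The bracket is at least one, and the lemma follows.
\end{proof}

The mechanism can be read from~(\ref{eq:closed}). A frozen input, $m=\pm1$, gives the
equilibrium values $m'=\pm t$ and $Q=t^2$. A rapidly fluctuating input lowers $Q$.
The two slow spins then disagree more often, and when they disagree the input
decides. This information about time scales is absent from a single cavity bias.

\subsection{Wires between junctions}
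\label{sec:junction}

A \textit{junction} is a spin in zero field whose links are all one-way. A wire of
length $L$ from a junction $v$ to a junction $v'$ has source $x_0=v$, stages
$1,\dots,L$, and a final one-way link from its \textit{output} $x_L$ to $v'$. A
junction is \textit{faulty} at time $s$ if the sum of its inputs at that time is not
positive.

To bound magnetizations from below we run the reduced dynamics with all spins equal
to $+1$ at all times $s\le0$. The true process started from all plus dominates this
one, since its leaves at time zero are $+1$ instead of random. Choices are attached
to all integer times. The \textit{test copy} of a wire, started at time $s_0$, uses
the choices of the wire and of its source. Its spins are $-1$ at times $s_0-1$ and
$s_0$, and its source feels the field $\theta=1$ in place of its inputs. Let $Z(s)$
be its output. By monotonicity,
\begin{equation}
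x_L(s)\ge Z(s)\quad\text{if the source is not faulty at any of the times }
s_0,\dots,s-1 .
\label{eq:test}
\end{equation}
By Lemma~\ref{lem:memory}, with $m_L$ taken at $\theta=1$,
\begin{equation}
\E Z(s)\ge m_L-Ce^{-cL^2}\quad\text{for }s\ge s_0+\tau_L .
\label{eq:test-mean}
\end{equation}

\section{Results}
\label{sec:results}

The coefficient $\kappa$ increases with $t$ from $0$ to $1/4$. We can therefore
define $\beta_*$ as the unique solution of $t+\kappa=1$, that is
\begin{equation}
2t^6=(1-t)(1+t^2)(1+3t^2),\qquad \tanh\beta_*\approx0.857,\qquad\beta_*\approx1.283 .
\end{equation}
The function $\Phi$ is increasing on $[0,1]$, and $\Phi(m)/m$ is decreasing. The only
fixed points of $\Phi$ in $[0,1]$ are zero and
\begin{equation}
m_*=\sqrt{1-(1-t)/\kappa}\quad\text{for }\beta>\beta_*,\qquad
m_*=0\quad\text{for }\beta\le\beta_* .
\end{equation}

\subsection{Magnetization along a wire}

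\begin{theorem}\label{thm:wire}
For every field $\theta\in(0,\infty]$ on the source of a wire, $m_\ell\to m_*$ as
$\ell\to\infty$. For $\beta<\beta_*$ the decay is exponential, with
$m_{\ell+1}/m_\ell\to t/(1-\kappa)\in(t,1)$.
\end{theorem}

\begin{proof}
Couple the wires with fields $\theta$ and $-\theta$ monotonically. In the stationary
state they differ at $x_\ell$ with probability $m_\ell$. If they do, they differ at
$x_{\ell+1}$ one step later with probability at least $f(3)-f(1)$. Hence
$m_\ell\ge[f(3)-f(1)]^\ell\tanh\beta\theta$. This is much larger than the error in
Lemma~\ref{lem:transfer}, so
\begin{equation}
m_{\ell+1}/m_\ell=\Phi(m_\ell)/m_\ell+o(1).
\label{eq:ratio}
\end{equation}
Since $\Phi$ is continuous and increasing, $\limsup m_\ell$ is a fixed point, and is
at most $m_*$. Together with~(\ref{eq:ratio}) this settles the case
$\beta\le\beta_*$.

Let $\beta>\beta_*$ and $0<v<m_*$, so that $\Phi(v)>v$. For large $\ell$, if
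$m_\ell\le v$, then~(\ref{eq:ratio}) shows that $m_{\ell+1}$ exceeds $m_\ell$ by a
fixed factor greater than one. If $m_\ell\ge v$, then
$m_{\ell+1}\ge\Phi(v)-o(1)\ge v$. Therefore $\liminf m_\ell\ge v$.
\end{proof}

In the symmetric completion the same magnetization is $t^\ell\tanh\beta\theta$.
Projected dynamic cavity also predicts exponential decay at all temperatures. The
biases coming from the side branches vanish, so Lemma~\ref{lem:response} gives
$|u_{x_\ell\to x_{\ell+1}}|\le t^\ell\theta$.

The theorem also yields long-range correlations on finite trees with no field and no
boundary condition. In equilibrium the correlation below would be $t^L$.

\begin{corollary}
Cut a wire after an even number $L$ of stages, remove the field, and attach
$(L+1)^3$ leaves to $x_0$ by two-way links. Then the stationary correlation
$\langle x_0x_L\rangle$ tends to $m_*$ as $L\to\infty$.
\end{corollary}

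\begin{proof}
The tree is bipartite, so $x_L(s)$ depends on $x_0$ only at times with the parity of
$s$. By~(\ref{eq:flip}) with $x=0$, the source has the same value at all such times
in $[s-\tau_L,s]$, except with probability at most
$\tau_L(\cosh\beta)^{-(L+1)^3}=o(1)$. We may hence freeze it from time $s-\tau_L$ on.
The claim follows from Lemma~\ref{lem:memory} and Theorem~\ref{thm:wire} at
$\theta=\infty$, together with spin-flip symmetry.
\end{proof}

\subsection{A phase transition on a tree of polynomial growth}

Let $L_1=2$, $L_{g+1}=L_g^{10}$ and $n_g=L_g^4$. The network $\mathcal T$ has as its
root a junction of generation one. Every junction of generation $g$ receives $n_g$
wires of length $L_g$, which we call wires of generation $g$. The source of each is a
new junction of generation $g+1$.

There are $n_1\cdots n_g\le L_g^5$ wires of generation $g$, each with $O(L_g^4)$
spins. The root and the wires of generations up to $g$, sources included, thus contain
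$V_g=O(L_g^9)$ spins. For $L_{g-1}<R\le L_g$ they cover the ball of radius $R$ around
the root. This ball therefore has $O(R^{90})$ spins, and $\mathcal T$ is a tree of
polynomial growth. We have not tried to optimize the exponent.

\begin{theorem}\label{thm:tree}
Consider parallel Glauber dynamics in zero field.

(a) The ferromagnet $\mathcal T$ has a unique stationary state for $\beta<\beta_*$,
and more than one for $\beta>\beta_*$. In the latter case the magnetization $m^+$ at
the outputs of the wires of generation $g$ tends to $m_*$ as $g\to\infty$.

(b) For every $\beta$, the symmetric completion of $\mathcal T$ and every fully
asymmetric ferromagnet on the same tree have a unique stationary state.

(c) For every $\beta$, projected dynamic cavity on $\mathcal T$ converges to $u=0$
from every initial condition.
\end{theorem}

\begin{proof}
Parts (b) and (c) follow from~(\ref{eq:two-limits}) and Theorem~\ref{thm:cavity}.

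Let $\beta>\beta_*$, and put $\mu=m_*/2$ and $\varepsilon_g=\exp(-\mu^2n_g/8)$.
Since $\log\tau_L=O(L^3)$, we have $\tau_{L_g}\varepsilon_{g+1}\to0$. We claim that
there is a $g_0$ such that, in the process of Section~\ref{sec:junction}, a junction
of any generation $g\ge g_0$ is faulty at any given time with probability at most
$\varepsilon_g$. This is clear at times $s\le0$. Suppose that it holds before time
$s$. By~(\ref{eq:test}) and~(\ref{eq:test-mean}) with $s_0=s-\tau_{L_g}$, the output
of a wire of generation $g$ has at time $s$ a mean of at least
\begin{equation}
m_{L_g}-Ce^{-cL_g^2}-2\tau_{L_g}\varepsilon_{g+1}.
\label{eq:output}
\end{equation}
This expression does not depend on $s$, and tends to $m_*$ by
Theorem~\ref{thm:wire}. We choose $g_0$ so that it exceeds $\mu/2$ for $g\ge g_0$.
The $n_g$ inputs of a junction depend on the choices in disjoint subtrees, and are
independent. By Hoeffding's inequality their sum is non-positive with probability at
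most $\varepsilon_g$, which proves the claim. Hence $m^+$ at the outputs is at
least~(\ref{eq:output}). It is at most the value $m_{L_g}$ for a source frozen at
$+1$, which also tends to $m_*$.

Let now $\beta<\beta_*$. By the same upper bound and Theorem~\ref{thm:wire}, the
outputs of generation $g+1$ have $m^+\le Ce^{-cL_{g+1}}$. By~(\ref{eq:dobrushin}) the
junctions of generation $g+1$ then have $m^+\le Cn_{g+1}e^{-cL_{g+1}}$. Let $A_g$ be
the finite set of spins which these junctions separate from infinity. We couple the
full dynamics from all plus and from all minus as in Section~\ref{sec:model}. At each
step, independently, the uniform variables force all of $A_g$ to $+1$ in both copies
with probability $\prod_{i\in A_g}f(-|\partial i|)\ge e^{-C_1V_g}$, for a constant
$C_1$. Here we used $\sum_{i\in A_g}|\partial i|\le2V_g$. After such a step the
copies agree on $A_g$ for as long as they agree at the junctions of generation
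$g+1$. Looking back $T$ steps, we find for $i\in A_g$
\begin{equation}
m_i^+\le\big(1-e^{-C_1V_g}\big)^T+C\,T\,V_g\,n_{g+1}\,e^{-cL_{g+1}} .
\end{equation}
Take $T=\lceil e^{2C_1V_g}\rceil$. Since $V_g=o(L_{g+1})$, both terms vanish as
$g\to\infty$. Hence $m_i^+=0$ for all $i$.
\end{proof}

\subsection{Convergence without accuracy on finite networks}

The order found above needs neither a boundary at infinity nor degrees which grow
with system size, if the symmetric network is only required to be paramagnetic down
to a prescribed positive temperature.

\begin{theorem}\label{thm:finite}
Let $\beta_*<\beta\le\beta'<\infty$. There is a sequence of ferromagnets in zero
field, with $N\to\infty$ spins, girth tending to infinity and bounded degrees, with
the following properties.

(a) The equilibrium susceptibility $\max_i\sum_j\langle\sigma_i\sigma_j\rangle$ of
the symmetric completion is bounded uniformly in $N$, at all inverse temperatures up
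to $\beta'$.

(b) Projected dynamic cavity at $\beta$ converges to $u=0$ from every initial
condition.

(c) Under parallel Glauber dynamics at $\beta$, started from all plus, a fixed set of
at least $cN$ spins has average magnetization at least $3/4$ at all times up to
$e^{cN}$. In particular, the mixing time is at least $e^{cN}$.

The degree bound and the constants depend on $\beta$ and $\beta'$.
\end{theorem}

\begin{proof}
Take $L$ large, and $n\in[L^4,2L^4]$ such that $2n-1$ is a prime congruent to $1$
modulo $4$. By~\cite{LPS} there are connected simple $2n$-regular graphs $H$ with
$M\to\infty$ vertices and diverging girth, whose adjacency eigenvalues other than
$2n$ have modulus at most $2\sqrt{2n}$. Orient $H$ along an Euler tour, so that each
vertex has $n$ incoming and $n$ outgoing edges. Let the vertices be junctions, and
replace each edge by a wire of length $L$. For fixed $L$ the degrees are bounded and
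$N$ is proportional to $M$.

A non-backtracking walk in the symmetric completion cannot return from a side branch.
Apart from its first two and last two steps, it has a choice only once every $L+1$
steps. The number of such walks of length $R$ with a given end is therefore at most
$C_L(2n)^{R/(L+1)}$. For large $L$ we have $(2n)^{1/(L+1)}\tanh\beta'<1$, and (b)
follows from Theorem~\ref{thm:cavity}. Part (a) follows from Fisher's
inequality~\cite{Fisher}, which bounds $\langle\sigma_i\sigma_j\rangle$ by the sum of
$(\tanh\beta')^{|\omega|}$ over the self-avoiding walks $\omega$ from $i$ to $j$.

In Appendix~\ref{app:lifetime} we prove that, for large $L$, the set of junctions has
the property in (c). By symmetry the laws started from all plus and all minus then
stay at total variation distance at least $3/4$, which gives the bound on the mixing
time.
\end{proof}

Only a fraction $O(L^{-3})$ of the links in these networks is one-way. The overall
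asymmetry can thus be made as small as desired, at the price of a larger degree
bound.

\section{Conclusion}
\label{sec:conclusion}

On a tree, symmetric and fully asymmetric ferromagnets both lose at least a factor
$\tanh\beta$ per link. We have shown that networks between these two limits need not.
Two-way links provide memory and one-way links break detailed balance, and together
they can amplify. Finite side branches, which have no effect in equilibrium, then
become essential, and a tree with zero equilibrium critical temperature can order at
the exactly known $\beta_*$.

For binary couplings the projected dynamic cavity method retains the equilibrium
factor at every degree of asymmetry. This gives it a convergence guarantee, and it is
also the reason why it fails on our networks. Convergence, even to a unique fixed
point and on a tree, is therefore no general certificate of accuracy. This does not
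contradict the good agreement found in~\cite{AM2012} for random networks. Since the
wire is exactly solvable in the limit, it may be a useful test for closures which
keep temporal correlations, such as matrix-product messages~\cite{Crotti}.

We have not decided whether $\mathcal T$ orders at $\beta_*$ itself, and we have not
treated sequential updates. It also remains open whether asymmetric dilution can
order a tree which has both polynomial growth and bounded degree, and whether other
units with the same couplings can amplify at arbitrarily high temperature.

\appendix
\section{Loss of memory in a wire}
\label{app:memory}

We prove Lemma~\ref{lem:memory}. Run the reduced dynamics from all possible histories
up to $s_0$, with the same choices afterwards. Call a stage \textit{locked} from time
$s$ if its three spins agree in all these copies at all times from $s$ on. In the
same sense the source is locked from time $s_0+1$. Divide the times
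$s_0+1,\dots,s_0+\tau_\ell$ into $\ell^3$ windows of length $2K_\ell$. Allot the
first $\ell^2$ windows to stage one, the next $\ell^2$ to stage two, and so on.

Consider a window of stage $j\le\ell$, and let $r=r_{j^3}$. By~(\ref{eq:rate}),
$rK_\ell\ge1$. Each of the two slow spins makes $K_\ell$ choices at even times and
$K_\ell$ at odd times. Call the window \textit{successful} if each of these four
sequences contains a choice other than ``keep'', and the last such choice is
``reset''. This has probability
\begin{equation}
\big[\big(1-(1-r)^{K_\ell}\big)(1-t)\big]^4\ge\big[(1-t)/2\big]^4=:p_0 ,
\end{equation}
independently for different windows.

Suppose that a successful window ends at time $s$, and that stage $j-1$ was locked at
its start. Then $y_j$ and $y_j'$ agree in all copies at times $s-1$ and $s$. Hence
$x_j$ agrees at times $s$ and $s+1$, and by induction on time stage $j$ is locked
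from $s$. Every stage has a successful window, except with probability at most
$\ell(1-p_0)^{\ell^2}$. In that case stage $\ell$ is locked from $s_0+\tau_\ell$. The
conditional means of $x_\ell$ for any two histories thus differ, from this time on,
by at most $2\ell(1-p_0)^{\ell^2}$. Averaging one of the two histories over the
stationary state proves the lemma.

\section{The lifetime of the magnetized state}
\label{app:lifetime}

We prove Theorem~\ref{thm:finite}(c), by an expansion argument of the kind used for
error-correcting codes~\cite{SipserSpielman}. We use the process of
Section~\ref{sec:junction}. Put $\mu=m_*/2$, $\delta=\mu/32$ and $T=\tau_L$. The
length $L$ is large but fixed, and $M\to\infty$.

For a set $S$ of at most $2\delta M$ vertices of $H$, let $\Gamma(S)$ be the set of
vertices with more than $8\delta n$ neighbors in $S$. The expander mixing
lemma~\cite{AlonChung} bounds the number of adjacent pairs in $S\times\Gamma(S)$ by
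$2n|S||\Gamma(S)|/M+2\sqrt{2n|S||\Gamma(S)|}$. This number is at least
$8\delta n|\Gamma(S)|$, so for large $L$
\begin{equation}
|\Gamma(S)|\le\frac{|S|}{2\delta^2n}\le\frac{\delta M}2 .
\label{eq:expansion}
\end{equation}

Let block $j$ consist of the times $jT+1,\dots,(j+1)T$. For each $j\ge0$ start test
copies of all wires at time $(j-1)T+1$. By~(\ref{eq:test-mean}) and
Theorem~\ref{thm:wire}, their outputs have mean at least $\mu$ throughout block $j$.
Call a junction \textit{unlucky} in block $j$ if the $n$ test outputs which enter it
have sum at most $\mu n/2$ at some time in the block. These outputs are independent,
since the wires have distinct sources. By Hoeffding's inequality a junction is
unlucky with probability at most $Te^{-\mu^2n/8}$. This is less than $\delta/4$ for
large $L$, because $\log T=O(L^3)$ and $n\ge L^4$.

A junction shares a source with at most $n(n-1)$ others. The junctions can hence be
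divided into at most $n^2$ classes, in each of which the events of being unlucky are
independent. We apply Hoeffding's inequality in each class, with deviation
$\delta M/(4n^2)$. It shows that a block has more than $\delta M/2$ unlucky junctions
with probability at most $n^2\exp[-\delta^2M/(8n^4)]$. If $c$ is small enough, then
with probability $1-o(1)$ this happens in none of the blocks which begin by time
$e^{cN}$.

On this event we claim that in each of these blocks at most $\delta M$ junctions are
ever faulty. No junction is faulty in block $-1$, and we proceed by induction on
time. Let $s$ lie in block $j$. Let $S$ be the set of junctions which were faulty in
block $j-1$, or in block $j$ before time $s$, so that $|S|\le2\delta M$. Consider a
junction which is neither unlucky in block $j$ nor in $\Gamma(S)$. At each time of
the block up to and including $s$, inequality~(\ref{eq:test}) holds for all but at
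most $8\delta n$ of its inputs. The sum of its inputs then exceeds
$\mu n/2-16\delta n=0$, so it is not faulty. By~(\ref{eq:expansion}) there are at
most $\delta M/2+\delta M/2$ other junctions, which proves the claim.

A junction which is not faulty has conditional mean at least $t$ at the next step. Up
to time $e^{cN}$ the average magnetization of the junctions is therefore at least
$(1-\delta)t-\delta-o(1)$. Since $\delta\le1/64$ and $t>0.85$, this exceeds $3/4$ for
large $N$.

\end{document}
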